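# On the Fraction of the Relaxation Gap That Can Be Closed in Bilevel Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *single-level relaxation* (SLR) of a bilevel linear program yields a lower bound and an associated upper bound. Ketkov and Prokopyev recently showed that, unless $P=NP$, neither can be uniformly improved in polynomial time, even for min-max problems. In their instances, the follower becomes infeasible just outside the leader's feasible set. We ask how much of the relaxation gap can be closed when the follower stays feasible within a relative *margin* $\rho$ of that set. For min-max problems, the answer is exactly the fraction $\rho/(1+\rho)$. A convex combination of the two standard bounds attains this fraction. Any larger constant is $NP$-hard to attain, even when the leader's feasible set is the unit cube and the SLR has a unique solution. The same threshold holds, without any complexity assumption, for linear relaxations of subexponential size that do not depend on the leader's cost vector. In particular, Slater's condition makes the lower bound uniformly improvable, while the upper bound remains unimprovable at every margin. We also determine the threshold for general objective functions and for unknown margins, and show that margins do not help when the follower's variables are integer.

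## 1. Introduction

In a bilevel program, a *leader* commits to a decision and a *follower* responds by solving an optimization problem that depends on it; see [12] for a survey. We study optimistic *bilevel linear programs* (BLPs) without coupling constraints:

$$[\mathbf{BLP}]:\qquad z^*:=\min_{x,y^*}\Big\{a^\top x+d^\top y^*:\ x\in X,\ \ y^*\in\operatorname*{argmin}_{y\in Y(x)}g^\top y\Big\},$$

where all data are rational and

$$X:=\{x\in\mathbb R^n_+:Hx\le h\},\qquad Y(x):=\{y\in\mathbb R^m_+:Lx+Fy\le f\}.$$

The set $Y(x)$ is defined for every $x\in\mathbb R^n$, including points outside $X$. If $g=-d$, then [**BLP**] is a *min-max* problem. This case is already strongly $NP$-hard [9], and computing $z^*$ for general BLPs is complete for $FP^{NP}$ [19].

### 1.1. Single-Level Relaxation and Feasibility Margins

Without the follower's optimality condition, [**BLP**] becomes the linear program

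$$[\mathbf{SLR}]:\qquad z_{SLR}:=\min_{x,y}\{a^\top x+d^\top y:\ x\in X,\ y\in Y(x)\}.$$

Let $(\hat x,\tilde y)$ solve [**SLR**], and let $\hat y$ be an optimal response of the follower to $\hat x$. Then

$$z_{SLR}\le z^*\le \hat z_U:=a^\top\hat x+d^\top\hat y .$$

We denote the length of this interval by $\Gamma:=\hat z_U-z_{SLR}=d^\top(\hat y-\tilde y)$.

Following [6, 10], Ketkov and Prokopyev [11] call a bound *provably best* if no polynomial-time computable bound is strictly better on every instance where the given bound is not tight. They prove that $z_{SLR}$ and $\hat z_U$ are provably best for min-max BLPs unless $P=NP$, and they ask which structural conditions allow improvements.

Their reductions use the follower's constraints $0\le y\le x$ and $y\le\mathbf 1-x$. Satisfying assignments therefore lie exactly where the follower is about to become infeasible. Slater's condition excludes this situation, and so do interdiction models in which an attack destroys only part of a capacity. We measure the distance from it as follows.

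**Definition 1.** For $\rho\ge0$, let $X_\rho:=\{x+\rho(x-x'):x,x'\in X\}$. An instance has *margin* $\rho$ if $Y(x)\neq\emptyset$ for all $x\in X_\rho$. It has *affine margin* $\rho$ if some affine map $r$ satisfies $r(x)\in Y(x)$ for all $x\in X_\rho$. Throughout, we write

$$\theta:=\frac{\rho}{1+\rho},\qquad \gamma:=1-\theta=\frac1{1+\rho}.$$

For example, in *partial interdiction* we have $X\subseteq[0,1]^n$, the linking constraints are $y_i\le c_i(1-\gamma x_i)$ with $c_i\ge 0$, and $y=0$ satisfies the remaining constraints. Such an instance has affine margin $\rho$.

**Definition 2.** A lower bound $\beta$ *closes the fraction $\alpha$* of the gap if

$$z_{SLR}+\alpha\,(z^*-z_{SLR})\le\beta\le z^*.$$

This leads to our research question:

> [**RQ**]: What is the largest fraction of the gap that can be closed efficiently on every instance with margin $\rho$?

To our knowledge, this question has not been studied, although our tools have precedents. Evaluating a concave function outside the feasible region goes back to Tuy [20]. Guarantees obtained by dilating a convex set appear in adaptive optimization [4], and for packing followers our lower bound reduces to the familiar device of scaling a feasible solution. The encoding of two-prover games as nonconvex programs over polytopes is due to Bellare and Rogaway [2] and Feige and Lovász [7]. Our result on linear relaxations uses the factorization method of [5, 21] and a theorem of Kothari, Meka and Raghavendra [13].

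### 1.2. Our Contributions

For min-max BLPs with margin $\rho$, an elementary convexity argument gives

$$z_{SLR}+\theta\,\Gamma\ \le\ z^*\ \le\ z_{SLR}+\Gamma \tag{1}$$

(Theorem 1). Hence the negative result of [11] on the lower bound is reversed under Slater's condition (Corollary 1). Our main results show that (1) is optimal:

- It is $NP$-hard to decide whether $z^*$ is near the left end of (1) or equal to its right end (Theorem 2). Thus the answer to [**RQ**] is $\theta$, and $\hat z_U$ is provably best at every margin (Corollary 2).
- For products of any fixed leader's set and any fixed follower's domain, the margin alone determines the closable fraction (Corollary 3).
- A relaxation about twice the size of [**SLR**] closes the fraction $\theta$ for all cost vectors $a$. Closing $\theta+\eta$ requires $2^{\ell^{\Omega(1)}}$ inequalities, where $\ell$ is the encoding length. This holds unconditionally (Theorem 4).

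We also settle the question when the margin is not known in advance (Theorem 3), when $g\ne-d$ (Theorem 5), and for integer bilevel linear programs, or IBLPs (Theorem 6). Table 1 collects the results.

| Problem class | Admissible bounds | Closable fraction | Assumption |
|---|---|---|---|
| Min-max BLPs, margin $\rho$ | Polynomial time | $\theta$ | $P\ne NP$ |
| Min-max BLPs, margin $\rho$ | Linear relaxations of size $2^{\ell^{o(1)}}$ | $\theta$ | None |
| Min-max BLPs, affine margin $\rho$ | Polynomial time, valid at all margins | $\theta$ | $P\ne NP$ |
| Min-max BLPs, margin $\rho$ | Polynomial time, valid at all margins | $0$ | $P\ne NP$ |
| BLPs, margin $\rho$, $\omega\le\kappa\Gamma$ | Polynomial time | $\max\{0,\theta-\kappa\}$ | $P\ne NP$ |
| Min-max IBLPs, margin $\rho$ | Polynomial time with an MILP oracle | $0$ | $\Delta_2^P\ne\Sigma_2^P$ |

*Table 1. Summary of the results. The quantity $\omega$, defined in (2), measures the deviation from a min-max problem.*

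Section 2 treats BLPs, Section 3 treats IBLPs, and Section 4 concludes.

**Notation.** The parameters $\rho$, $\kappa$, $\eta$ and $\delta$ are fixed rational numbers. For a random pair $(u,v)$, we write $\mathbb E_u$ and $\mathbb E_v$ for the marginal expectations and $\mathbb E_{v|u}$ for the conditional one.

## 2. Bilevel Linear Programs

As in [11], all instances in this section satisfy the following assumption:

> **A1.** The set $X$ is a nonempty polytope, and so is $Y(x)$ for every $x\in X$.

In particular, every instance has margin $0$. We say that an instance has *unique solutions* if [**SLR**] and the follower's problem at $\hat x$ each have exactly one optimal solution. We consider the following problem:

> [**F-D**]: Given a class $\mathcal C$ of BLPs and $\alpha\in[0,1]$, does some polynomial-time computable bound close the fraction $\alpha$ on every instance in $\mathcal C$?

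The supremum of all $\alpha$ with a positive answer is the *closable fraction* $\alpha^*(\mathcal C)$.

### 2.1. Lower Bounds

A positive margin forces each feasible set of the follower to contain a scaled copy of every other one.

**Lemma 1.** *Suppose that the instance has margin $\rho$. Let $x,x'\in X$ and $y''\in Y(x+\rho(x-x'))$. Then $\theta\,Y(x')+\gamma y''\subseteq Y(x)$.*

*Proof.* We have $x=\theta x'+\gamma\,(x+\rho(x-x'))$, and the set $\{(x,y):y\in Y(x)\}$ is convex. ∎

To cover general objective functions, define

$$\omega:=\max\{(d+g)^\top(y-y'):\ x\in X,\ y,y'\in Y(x)\}. \tag{2}$$

This is a linear program, and $\omega=0$ for min-max problems.

**Theorem 1.** *Every BLP with margin $\rho$ satisfies $z^*\ge z_{SLR}+\max\{0,\ \theta\Gamma-\omega\}$. In particular, for min-max BLPs with margin $\rho$, the bound $\gamma z_{SLR}+\theta\hat z_U$ closes the fraction $\theta$.*

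*Proof.* Let $(x,y^*)$ be bilevel feasible, and choose $y''\in Y(x+\rho(x-\hat x))$. By Lemma 1, both $y^0:=\theta\tilde y+\gamma y''$ and $y^1:=\theta\hat y+\gamma y''$ belong to $Y(x)$. Since $(x,y^0)$ is feasible for [**SLR**],

$$a^\top x+d^\top y^1=a^\top x+d^\top y^0+\theta\Gamma\ \ge\ z_{SLR}+\theta\Gamma. \tag{3}$$

The optimality of $y^*$ gives $g^\top(y^*-y^1)\le0$, and therefore

$$d^\top(y^*-y^1)\ge(d+g)^\top(y^*-y^1)\ge-\omega.$$

Adding this to (3), and recalling that $z^*\ge z_{SLR}$, proves the first claim. The second follows from $\Gamma\ge z^*-z_{SLR}$. ∎

We say that *Slater's condition* holds if for every $x\in X$ there is some $y\ge0$ with $Lx+Fy<f$.

**Corollary 1.** *For min-max BLPs satisfying Slater's condition, there is a polynomial-time computable lower bound $\beta\ge z_{SLR}$ with $\beta>z_{SLR}$ whenever $z^*>z_{SLR}$.*

*Proof.* The compact set $X$ lies in the interior of $\{x:Y(x)\ne\emptyset\}$, so the instance has a positive margin. By (1), $z^*>z_{SLR}$ if and only if $\Gamma>0$.

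The follower's optimal value is concave in $x$, so $z^*$ is attained at a vertex of $X$. Thus $z^*$ and $z_{SLR}$ have polynomial encoding length. A positive difference between them is therefore at least $2^{-p(\ell)}$, where $p$ is a fixed polynomial and $\ell$ is the input length. We output $z_{SLR}+2^{-p(\ell)}$ if $\Gamma>0$, and $z_{SLR}$ otherwise. ∎

### 2.2. Tightness of the Bounds

The interval (1) is computed from a single decision of the leader. We now show that no further polynomial-time work narrows it by a constant factor in the worst case.

An instance of Label Cover consists of a bipartite graph $(U,V,E)$ without isolated vertices, finite label sets $\Sigma$ and $\Lambda$, and a map $\pi_{uv}:\Sigma\to\Lambda$ for each edge. Labels $\sigma_u\in\Sigma$ and $\lambda_v\in\Lambda$ *satisfy* the edge $(u,v)$ if $\pi_{uv}(\sigma_u)=\lambda_v$. Let $\mathrm{val}$ be the largest fraction of edges satisfied by a labeling. For every $\delta\in(0,1)$, there are label sets for which it is $NP$-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le\delta^2$ [1, 16].

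Let $(u,v)$ be a uniformly random edge. For $x\in\mathbb R^{V\times\Lambda}$, define

$$A_{u\sigma}(x):=\mathbb E_{v|u}\,x_{v,\pi_{uv}(\sigma)},\qquad \psi(x):=\mathbb E_u\max_{\sigma\in\Sigma}A_{u\sigma}(x),\qquad \mu(x):=\mathbb E_v\sum_{\lambda\in\Lambda}x_{v\lambda}.$$

Each $A_{u\sigma}(x)$ is a convex combination of coordinates of $x$. Part (iii) of the next lemma is a fractional form of the usual list-decoding argument; see, e.g., [14].

**Lemma 2.** *The following statements hold.*

*(i) $0\le\psi(x)\le\min\{1,\mu(x)\}$ for all $x\in[0,1]^{V\times\Lambda}$.*

*(ii) If $\mathrm{val}=1$, then some binary $x$ satisfies $\psi(x)=\mu(x)=1$.*

*(iii) If $\mathrm{val}\le\delta^2$, then $\psi(x)\le\delta+\delta\mu(x)$ for all $x\in[0,1]^{V\times\Lambda}$.*

*Proof.* Part (i) follows from $0\le x_{v,\pi_{uv}(\sigma)}\le\min\{1,\sum_\lambda x_{v\lambda}\}$. For (ii), take the incidence vector of the labels of $V$ in a labeling that satisfies all edges.

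For (iii), give each $u$ a label $\sigma_u$ that maximizes $A_{u\sigma}(x)$, so that $\psi(x)=\mathbb E\,x_{v,\pi_{uv}(\sigma_u)}$. Call $v$ *light* if $\sum_\lambda x_{v\lambda}\le1/\delta$. Label each light $v$ at random, choosing $\lambda$ with probability at least $\delta x_{v\lambda}$, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at most $\delta^2$, so edges with light $v$ contribute at most $\delta$ to $\psi(x)$. The other edges contribute at most the probability that $v$ is not light, which is at most $\delta\mu(x)$ by Markov's inequality. ∎

**Theorem 2.** *Let $\rho\ge0$ and $0<\eta<\gamma$. For min-max BLPs with $X=[0,1]^n$, affine margin $\rho$, unique solutions and $\Gamma=1$, it is $NP$-hard to distinguish between*

$$z^*\le z_{SLR}+(\theta+\eta)\Gamma\qquad\text{and}\qquad z^*=\hat z_U .$$

*Proof.* Let $\delta:=\eta/3$. Given an instance of Label Cover, put $X:=[0,1]^{V\times\Lambda}$ and $T(y,t):=t+\delta\,\mathbb E_u y_u$. Consider the problem

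$$z^*=\min_{x\in X}\Big\{2\delta\mu(x)+\max_{(y,t)\in Y(x)}T(y,t)\Big\}, \tag{4}$$

where $Y(x)$ consists of all $(y,t)\in\mathbb R^U_+\times\mathbb R_+$ such that

$$y_u+\gamma A_{u\sigma}(x)\le1\quad\forall u\in U,\ \sigma\in\Sigma,\qquad t\le\mathbb E_u y_u,\qquad t\le1-\delta. \tag{5}$$

If every coordinate of $x$ is at most $1+\rho$, then $\gamma A_{u\sigma}(x)\le1$, and the zero vector satisfies (5). Hence **A1** holds, and the instance has affine margin $\rho$.

For $x\in X$, the follower's unique optimal response is $y_u=1-\gamma\max_\sigma A_{u\sigma}(x)$ and $t=\min\{1-\delta,1-\gamma\psi(x)\}$. Its value is

$$\varphi(x)=\min\{1-\delta,\ 1-\gamma\psi(x)\}+\delta\,(1-\gamma\psi(x)). \tag{6}$$

All objective coefficients in (4) are positive, so the zero vector is the unique solution of [**SLR**]. Thus $z_{SLR}=0$ and $\hat z_U=\varphi(0)=1$.

First, suppose that $\mathrm{val}=1$. The point from Lemma 2(ii) gives

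$$z^*\le2\delta+\theta+\delta\theta\le\theta+\eta.$$

Next, suppose that $\mathrm{val}\le\delta^2$. By Lemma 2(iii), the first term of (6) is at least $1-\delta-\delta\mu(x)$. By Lemma 2(i), the second term is at least $\delta-\delta\mu(x)$. Therefore,

$$\varphi(x)\ge1-2\delta\mu(x)\qquad\forall x\in X, \tag{7}$$

and $z^*=1=\hat z_U$. ∎

**Corollary 2.** *Let $\mathcal C$ be the class of min-max BLPs with margin $\rho$, or its subclass from Theorem 2. Unless $P=NP$:*

*(i) $\alpha^*(\mathcal C)=\rho/(1+\rho)$;*

*(ii) for no $\gamma'<\gamma$ can an interval of length at most $\gamma'\Gamma$ containing $z^*$ be computed in polynomial time on $\mathcal C$;*

*(iii) $\hat z_U$ is provably best on the instances of $\mathcal C$ with unique solutions.*

*Proof.* Theorem 1 gives $\alpha^*(\mathcal C)\ge\theta$. For the remaining claims, we use the instances (4). A bound that closes a fraction $\alpha>\theta+\eta$ exceeds $\theta+\eta$ exactly when $z^*=1$. An interval of length less than $\gamma-\eta$ that contains $z^*$ contains $1$ exactly when $z^*=1$. A uniform improvement of $\hat z_U$ equals $1$ exactly when $z^*=1$. Each of these separates the two cases of Theorem 2, and $\eta$ can be arbitrarily small. ∎

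We record three further properties of the construction. First, its coefficients have polynomially bounded numerators and denominators, and it satisfies Slater's condition when $\rho>0$. Thus Corollary 2(iii) strengthens [11, Theorem 3], whose instances have no positive margin and use coefficients of order $3^n$.

Second, the first constraints in (5) can be replaced by $0\le w\le\mathbf 1-\gamma x$ and $y_u\le A_{u\sigma}(w)$, where $w$ is a new vector of follower's variables. This changes neither $z^*$ nor $z_{SLR}$. Hence $\theta$ is also the closable fraction for partial interdiction.

Third, for fixed $\delta$, Moshkovitz and Raz [15] reduce 3-SAT instances of size $N$ to the above Label Cover problem with size $N^{1+o(1)}$. Under the exponential time hypothesis, closing the fraction $\theta+\eta$ over $[0,1]^n$ therefore takes time $2^{n^{1-o(1)}}$. By comparison, $2^n$ linear programs suffice to compute $z^*$ exactly.

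One might hope to do better by using more about the geometry of $X$ and of the follower's domain than the single number $\rho$. For product sets, this is impossible.

**Corollary 3.** *Let $X_0\subseteq Z_0$ be rational polytopes, where $X_0$ lies in the nonnegative orthant and has more than one point. Let $\rho$ be the largest number with $(X_0)_\rho\subseteq Z_0$. Let $\mathcal C$ consist of the min-max BLPs such that, for some $N$, we have $X=X_0^N$ and $Y(x)\ne\emptyset$ for all $x\in Z_0^N$. Unless $P=NP$, we have $\alpha^*(\mathcal C)=\rho/(1+\rho)$.*

*Proof.* All instances in $\mathcal C$ have margin $\rho$, so $\alpha^*(\mathcal C)\ge\theta$.

Write $Z_0=\{x:c_j^\top x\le e_j\ \forall j\}$, and let $m_j$ and $M_j$ be the minimum and maximum of $c_j^\top x$ on $X_0$. The inclusion $(X_0)_\rho\subseteq Z_0$ means that $M_j+\rho(M_j-m_j)\le e_j$ for all $j$. Since $Z_0$ is bounded and $\rho$ is maximal, equality holds for some $j$ with $M_j>m_j$. The affine function

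$$\xi(x):=\frac{c_j^\top x-m_j}{M_j-m_j}$$

maps $X_0$ onto $[0,1]$ and is at most $1+\rho$ on $Z_0$.

In (4) and (5), replace each leader's variable by the value of $\xi$ on its own copy of $X_0$. The resulting instance lies in $\mathcal C$ and has the same values $z_{SLR}$ and $z^*$. Dropping the constant term of its objective shifts both values equally. The proof of Corollary 2(i) now applies. ∎

### 2.3. Lower Bounds for Unknown Margins

The bound in Theorem 1 relies on a promise that the margin is $\rho$. Call a bound *universally valid* if it is at most $z^*$ on every min-max BLP satisfying **A1**. Such a bound can exploit an affine margin, but not a general one.

**Theorem 3.** *(i) There is a universally valid, polynomial-time computable bound that, for all $\rho$ simultaneously, closes the fraction $\theta$ on min-max BLPs with affine margin $\rho$.*

*(ii) Let $\rho\ge0$. Unless $P=NP$, no universally valid, polynomial-time computable bound exceeds $z_{SLR}$ on all min-max BLPs with margin $\rho$ and $z^*>z_{SLR}$.*

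*Proof.* (i) Let $z_{AFF}$ be the maximum of $\min_{x\in X}\{a^\top x+d^\top r(x)\}$ over all affine maps $r$ with $r(x)\in Y(x)$ on $X$, or $-\infty$ if there is no such map. This is the affine decision rule bound of [3], and dualizing the constraints over $X$ gives a linear program of polynomial size. The bound $\max\{z_{SLR},z_{AFF}\}$ is universally valid, because the follower can always respond with $r(x)$.

If $r$ witnesses affine margin $\rho$, then the affine map $x\mapsto\theta\hat y+\gamma\,r(x+\rho(x-\hat x))$ is admissible by Lemma 1. By (3), $z_{AFF}\ge z_{SLR}+\theta\Gamma$.

(ii) Let $\delta:=\gamma/4$. Given an instance of Label Cover, let $X:=\{x\in[0,1]^{V\times\Lambda}:\mu(x)\le1\}$ and consider

$$z^*=\min_{x\in X}\ \max_{y,t\ge0}\big\{t:\ t+\mathbb E_uy_u\le1,\ \ y_u\ge A_{u\sigma}(x)\ \ \forall u,\sigma\big\}=\min_{x\in X}\,(1-\psi(x)).$$

By Lemma 2(i), Assumption **A1** holds and $z_{SLR}=0$. If $\mathrm{val}=1$, then $z^*=0$, so every universally valid bound is at most $0$.

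If $\mathrm{val}\le\delta^2$, then $\psi\le2\delta$ on $X$, and so $z^*\ge1/2$. Moreover, the instance then has margin $\rho$. Indeed, for $x,x'\in X$ we have $x+\rho(x-x')\le(1+\rho)x$. Hence $t=0$ and $y_u=(1+\rho)\max_\sigma A_{u\sigma}(x)$ are feasible at $x+\rho(x-x')$, since $\mathbb E_uy_u\le2\delta(1+\rho)\le1$. A bound with the stated property would be positive in this case, and would thus separate the two cases. ∎

### 2.4. Linear Relaxations

A common way to strengthen [**SLR**] is to add valid inequalities and auxiliary variables. For this approach, the threshold $\theta$ can be established without assuming $P\neq NP$.

Fix the data $(X,Y,d)$ of a min-max BLP and let the leader's cost vector $a$ vary. The bilevel feasible set does not depend on $a$.

**Definition 3.** A *linear relaxation of size $S$* is a polyhedron $R$ in variables $(x,y,w)$, given by $S$ inequalities and any number of equations, whose projection contains every bilevel feasible pair $(x,y)$. It *closes the fraction $\alpha$* if the bound $z_R(a):=\inf_R\,(a^\top x+d^\top y)$ does so for every rational $a$.

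The relaxation need not be efficiently constructible. We use three known results.

- **F1** (Grigoriev [8], Schoenebeck [17]). There is $c_0>0$ such that, for all large $N$, some system of $O(N)$ equations $z_iz_jz_l=\pm1$, each in three distinct variables of $z\in\{-1,1\}^N$, has the following two properties. The fraction $\mathrm{viol}(z)$ of violated equations is at least $1/3$ for every $z$. Some linear functional $\tilde{\mathbb E}$ satisfies $\tilde{\mathbb E}[1]=1$ and $\tilde{\mathbb E}[\mathrm{viol}]=0$, and is nonnegative on all nonnegative functions of at most $c_0N$ variables.

- **F2** (Raz [16]). For every $\delta>0$ there is $k\ge3$ with the following property. If a two-prover game has answer sets of size at most $8$ and value at most $8/9$, then its $k$-fold parallel repetition has value at most $\delta$.

- **F3** (Kothari, Meka and Raghavendra [13, Theorem 1.7]). Let $\deg_+\Phi$ be the least $D$ such that $\Phi$ is a sum of nonnegative functions of at most $D$ variables each. There are constants $c,C>0$ and, for $b\ge C\log N$ and $Q:=\{0,1\}^b$, a function $\chi:Q\times Q\to\{-1,1\}$ with the following property. For every $\Phi:\{-1,1\}^N\to\mathbb R_+$ with mean $1$, the matrix with entries $\Phi(\chi(p_1,q_1),\dots,\chi(p_N,q_N))$, indexed by $p,q\in Q^N$, has nonnegative rank at least $2^{cb\,(\deg_+(\Phi+1/N)-8\deg\Phi)}$.

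**Theorem 4.** *Let $\rho\ge0$ and $0<\eta<\gamma$.*

*(i) Every triple $(X,Y,d)$ with margin $\rho$ has a linear relaxation that closes the fraction $\theta$ and has at most twice as many inequalities as* [**SLR**].

*(ii) There are $\varepsilon>0$ and triples $(X,Y,d)$ with affine margin $\rho$ and arbitrarily large encoding length $\ell$ for which every linear relaxation closing the fraction $\theta+\eta$ has size at least $2^{\ell^{\varepsilon}}$.*

*Proof.* (i) Let $W:=\max\{d^\top(y-y'):x\in X,\ y,y'\in Y(x)\}$, and define

$$R:=\{(x,y,w):\ x\in X,\ \ y,w\in Y(x),\ \ d^\top y\ge d^\top w+\theta W\}.$$

By Lemma 1, every $Y(x)$ with $x\in X$ contains two points whose objective values differ by $\theta W$. Hence $R$ is a relaxation. For every $a$, we have $z_R(a)\ge z_{SLR}+\theta W$ and $W\ge\Gamma\ge z^*-z_{SLR}$.

(ii) Take a system from **F1**, and consider the following game. The first prover receives a uniformly random equation and assigns values to its three variables. The second prover receives a uniformly random variable of that equation and assigns it a value. They win if the equation is satisfied and their answers agree on that variable. The second prover's strategy violates at least a third of the equations, and on each of these the provers lose with probability at least $1/3$. So the game has value at most $8/9$. Choose $k$ from **F2** for $\delta:=\eta/2$, and take $Q$ and $\chi$ from **F3** with $b:=\lceil C\log N\rceil$.

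*The triple.* Let $(u,v)$ be a random pair of questions in the repeated game. Here $v$ is a $k$-tuple of equations and $u$ selects one variable from each of them. Only questions of positive probability are used as indices. A label $\lambda\in Q^{3k}$ of $v$ assigns an element of $Q$ to each of its $3k$ variable occurrences. Let $\lambda|_u\in Q^k$ be its restriction to the selected occurrences. For $\sigma\in Q^k$, put

$$B_{u\sigma}(x):=\mathbb E_{v|u}\sum_{\lambda:\ \lambda|_u=\sigma}x_{v\lambda},\qquad \Psi(x):=\mathbb E_u\max_\sigma B_{u\sigma}(x).$$

Define

$$X:=\Big\{x\ge0:\ \sum_\lambda x_{v\lambda}\le1\ \ \forall v\Big\},\qquad Y(x):=\{y\ge0:\ y_u+\gamma B_{u\sigma}(x)\le1\ \ \forall u,\sigma\},$$

and $d^\top y:=\mathbb E_uy_u$. Each linear function $B_{u\sigma}$ takes values in $[0,1]$ on $X$, so it is at most $1+\rho$ on $X_\rho$. Thus $y=0$ witnesses affine margin $\rho$, and **A1** holds. The follower's optimal value is $1-\gamma\Psi(x)$, and the encoding length is $\ell=N^{O(k)}$.

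*The cost vectors.* Given $p\in Q^N$, we *decode* an element $e\in Q$ assigned to variable $i$ as the value $\chi(p_i,e)$. Let $n_p(v,\lambda)$ be the number of equations of $v$ that the decoded label $\lambda$ violates. Define $a_p$ by

$$a_p^\top x:=\mathbb E_v\sum_\lambda n_p(v,\lambda)\,x_{v\lambda}.$$

For this cost vector, $z_{SLR}=0$. We claim that $z^*\ge1-\delta$.

Fix $x\in X$, and let $\sigma_u$ maximize $B_{u\sigma}(x)$. In the repeated game, let the second prover answer the decoding of $\sigma_u$. Let the first prover draw $\lambda$ with probability $x_{v\lambda}$ and answer its decoding; with the remaining probability, the answer is arbitrary. With probability $\Psi(x)$, a label with $\lambda|_u=\sigma_u$ is drawn. In that event the provers win unless $n_p(v,\lambda)\ge1$, and such a label is drawn with probability at most $a_p^\top x$. Hence $\Psi(x)-a_p^\top x\le\delta$. This gives $a_p^\top x+1-\gamma\Psi(x)\ge1-\delta$, as claimed.

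*The factorization.* Let $R$ be a linear relaxation of size $S$ that closes the fraction $\theta+\eta$. Then $z_R(a_p)\ge(\theta+\eta)(1-\delta)\ge\theta+\eta/2$. By Farkas' lemma, the function

$$a_p^\top x+d^\top y-\theta-\eta/2 \tag{8}$$

coincides on $R$ with a nonnegative combination of the constant $1$ and the slacks of the $S$ inequalities.

For $q\in Q^N$, let $x^q\in X$ be the binary vector that assigns $q_i$ to every occurrence of variable $i$. Then $\Psi(x^q)=1$, so the follower's optimal response $y^q$ has value $\theta$. Fix a point of $R$ that projects to $(x^q,y^q)$. At this point, (8) equals

$$k\cdot\mathrm{viol}\big(\chi(p_1,q_1),\dots,\chi(p_N,q_N)\big)-\eta/2 .$$

The multipliers depend only on $p$, and the slacks depend only on $q$. The matrix of these values therefore has nonnegative rank at most $S+1$.

*The rank bound.* The function $k\cdot\mathrm{viol}-\eta/2$ is positive, has degree at most $3$, and has mean at most $k$. Let $\Phi$ be this function divided by its mean. For $N>2k/\eta$, **F1** gives

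$$\tilde{\mathbb E}[\Phi+1/N]\le-\frac{\eta}{2k}+\frac1N<0,$$

so $\deg_+(\Phi+1/N)>c_0N$. By **F3**, $S+1\ge2^{cb(c_0N-24)}$. Since $\ell=N^{O(k)}$ and $k$ depends only on $\eta$, this proves (ii). ∎

### 2.5. General Objective Functions

Ketkov and Prokopyev [11, Theorem 4] show that the gap is small when $g$ is close to $d$. Theorem 1 addresses the opposite regime: when $g$ is close to $-d$, the gap may be large, but part of it can be closed. The loss of $\omega$ in that theorem cannot be reduced.

**Theorem 5.** *Let $\rho,\kappa\ge0$, and let $\mathcal C$ be the class of BLPs with margin $\rho$, unique solutions and $\omega\le\kappa\Gamma$. Unless $P=NP$, we have $\alpha^*(\mathcal C)=\max\{0,\theta-\kappa\}$.*

*Proof.* Theorem 1 shows that this fraction can be closed. For the converse, take $0<\delta\le\gamma^2/2$ and the construction from Theorem 2. Add to (5) a follower's variable $s\ge0$ with the constraints

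$$s\le\kappa,\qquad s\le(1-\delta)\,T(y,t),\qquad \gamma s\le1-T(y,t). \tag{9}$$

The follower still maximizes $T$, while the leader now minimizes

$$2\delta(2+\rho)\,\mu(x)+T(y,t)-s.$$

For $x\in X$, the constraints (5) imply $0\le T\le1$. Thus $s=0$ is always feasible, and the follower's optimal value is still $\varphi(x)$. The zero vector again witnesses margin $\rho$.

Since $T-s\ge\delta T$, the zero vector is the unique solution of [**SLR**]. At $x=0$, the follower attains $T=1$, which forces $s=0$. Hence the instance has unique solutions, $z_{SLR}=0$ and $\Gamma=1$. The linear function defined by $d+g$ is $-s$, so $\omega\le\kappa$, and the instance lies in $\mathcal C$.

Suppose that $\mathrm{val}\le\delta^2$. By (9) and (7), every bilevel feasible point satisfies

$$T-s\ \ge\ 1-(2+\rho)(1-\varphi(x))\ \ge\ 1-2\delta(2+\rho)\,\mu(x).$$

Therefore $z^*=1$.

Now suppose that $\mathrm{val}=1$. At the point from Lemma 2(ii), equation (6) gives $T=\theta(1+\delta)$, and so $(1-T)/\gamma=1-\rho\delta\ge\theta$. Thus $s:=\min\{\kappa,\theta(1-\delta^2)\}$ satisfies (9), and

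$$z^*\le\max\{0,\theta-\kappa\}+(6+2\rho)\,\delta.$$

For sufficiently small $\delta$, a bound closing any fixed fraction above $\max\{0,\theta-\kappa\}$ separates the two cases. ∎

In particular, no finite margin allows a positive fraction of the gap to be closed for all objective functions.

## 3. Integer Bilevel Linear Programs

In an IBLP, the sets $X$ and $Y(x)$ are restricted to their integer points, and we assume that they are nonempty and finite for $x\in X$. We say that an IBLP has margin $\rho$ if the follower has an integer feasible solution at every real point of $(\operatorname{conv}X)_\rho$. Since [**SLR**] is now an integer program, we follow [11] and allow polynomial-time algorithms with an oracle for mixed-integer linear programming (MILP).

Lemma 1 uses convexity, and its consequences fail for integer followers. To see this, it suffices to modify the coefficients in the reduction of [11, Theorem 6].

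**Theorem 6.** *Let $\rho\ge0$. Unless $\Delta_2^P=\Sigma_2^P$, no polynomial-time algorithm with an MILP oracle computes, for min-max IBLPs with margin $\rho$, a lower bound that exceeds $z_{SLR}$ whenever $z^*>z_{SLR}$.*

*Proof.* It is $\Sigma_2^P$-complete to decide a sentence $\exists x\,\forall y\,\phi(x,y)$ in which $\phi$ is a disjunction of terms with three literals each [18]. Let $\nu_j(x,y)$ count the false literals of term $j$, written as a sum of three expressions of the form $x_i$, $1-x_i$, $y_i$ or $1-y_i$. With $K:=\lceil3\rho\rceil$, consider

$$z^*=\min_{x\in\{0,1\}^n}\ \max_{y,\,w\ \text{binary}}\big\{w:\ (K+1)\,w\le K+\nu_j(x,y)\ \ \forall j\big\}.$$

For $x\in[-\rho,1+\rho]^n$ we have $\nu_j(x,0)\ge-3\rho$, so $(y,w)=(0,0)$ is feasible. Hence the instance has margin $\rho$, and $z_{SLR}=0$.

For binary $x$ and $y$, the value $w=1$ is feasible exactly when every term has a false literal. Thus $z^*=0$ if the sentence is true, and $z^*=1$ otherwise. A bound with the stated property is positive exactly in the latter case. An MILP oracle can be simulated in polynomial time with an $NP$ oracle, so such a bound would imply $\Delta_2^P=\Sigma_2^P$. ∎

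## 4. Conclusion

For min-max BLPs, the extent to which the SLR-based lower bound can be improved is governed by how far the follower's feasibility extends beyond the leader's feasible set. At margin $\rho$, exactly the fraction $\rho/(1+\rho)$ of the gap can be closed, both in polynomial time (unless $P=NP$) and by linear relaxations of subexponential size. The setting of Ketkov and Prokopyev corresponds to $\rho=0$. At every margin, the best worst-case guarantee is attained by a weighted average of the two standard bounds.

These are worst-case statements, and other bounds may do better on particular instances. We leave open whether the size bound in Theorem 4 can be raised to $2^{\Omega(n)}$, and whether it extends to semidefinite relaxations.

## References

[1] Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555.

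[2] Bellare, M. and Rogaway, P. (1995). The complexity of approximating a nonlinear program. *Mathematical Programming*, 69:429–441.

[3] Ben-Tal, A., Goryashko, A., Guslitzer, E., and Nemirovski, A. (2004). Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99(2):351–376.

[4] Bertsimas, D., Goyal, V., and Sun, X. A. (2011). A geometric characterization of the power of finite adaptability in multistage stochastic and adaptive optimization. *Mathematics of Operations Research*, 36(1):24–54.

[5] Braun, G., Fiorini, S., Pokutta, S., and Steurer, D. (2015). Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 40(3):756–772.

[6] Busygin, S. and Pasechnik, D. V. (2006). On NP-hardness of the clique partition–independence number gap recognition and related problems. *Discrete Mathematics*, 306:460–463.

[7] Feige, U. and Lovász, L. (1992). Two-prover one-round proof systems: Their power and their problems. In *Proceedings of STOC*, pages 733–744.

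[8] Grigoriev, D. (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259:613–622.

[9] Hansen, P., Jaumard, B., and Savard, G. (1992). New branch-and-bound rules for linear bilevel programming. *SIAM Journal on Scientific and Statistical Computing*, 13(5):1194–1217.

[10] Kahruman-Anderoglu, S., Buchanan, A., Butenko, S., and Prokopyev, O. A. (2016). On provably best construction heuristics for hard combinatorial optimization problems. *Networks*, 67(3):238–245.

[11] Ketkov, S. S. and Prokopyev, O. A. (2026). On the tightness of standard relaxations for mixed-integer bilevel linear programs. arXiv preprint, September 2026.

[12] Kleinert, T., Labbé, M., Ljubić, I., and Schmidt, M. (2021). A survey on mixed-integer programming techniques in bilevel optimization. *EURO Journal on Computational Optimization*, 9:100007.

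[13] Kothari, P. K., Meka, R., and Raghavendra, P. (2017). Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proceedings of STOC*. Theorem numbering follows arXiv:1610.02704.

[14] Lund, C. and Yannakakis, M. (1994). On the hardness of approximating minimization problems. *Journal of the ACM*, 41(5):960–981.

[15] Moshkovitz, D. and Raz, R. (2010). Two-query PCP with subconstant error. *Journal of the ACM*, 57(5), Article 29.

[16] Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803.

[17] Schoenebeck, G. (2008). Linear level Lasserre lower bounds for certain k-CSPs. In *Proceedings of FOCS*, pages 593–602.

[18] Stockmeyer, L. J. (1976). The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):1–22.

[19] Sugishita, N. and Carvalho, M. (2026). Price of coupling in multilevel linear programming. arXiv:2605.25100.

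[20] Tuy, H. (1964). Concave programming under linear constraints. *Soviet Mathematics Doklady*, 5:1437–1440.

[21] Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466.
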